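# COMPLETE POSITIVITY AND THE REACH OF LATTICE METHODS IN COMPARATIVE STATICS

Claude

*Autonomous unpublished manuscript*

We ask which optimization problems can be rewritten, with new choice variables and a new order on them, so that the Milgrom–Shannon conditions hold. We study smooth problems with a unique optimum and with parameters that enter only the objective. If such a problem has a rewriting that is faithful near the optimum, on any lattice whatever, then its substitution matrix is completely positive. Conversely, such a rewriting exists whenever the matrix stays in the interior of the completely positive cone. A positive definite substitution matrix with positive entries therefore always has a lattice explanation when there are at most four parameters, and may have none when there are five. The same cone determines which smooth profit functions are limits of those of finite technologies with monotone supply, and which normal distributions arise from monotone responses to independent shocks.

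KEYWORDS: Comparative statics, quasisupermodular, single crossing, completely positive matrix, indivisibilities, association.

## 1. INTRODUCTION

THE MONOTONICITY THEOREM of Milgrom and Shannon (1994) takes a lattice of choices as given. It shows that quasisupermodularity and single crossing are necessary and sufficient for the optimum to rise with both the parameters and the constraint set. In applications the lattice is rarely given. An analyst who finds that the conditions fail may reverse signs, change basis, aggregate, or describe the decision in finer detail, and much of that paper is devoted to such devices. Failure in one formulation leaves open whether a better one would succeed. How far can the method be pushed?

A simple example shows what is at stake. A competitive firm sells $n$ goods at prices $t$ and solves

$$\text{Maximize}\quad t\cdot x-\tfrac12 x^\top S^{-1}x,$$

where $S$ is positive definite. Its supply is $St$, which is nondecreasing exactly when $S$ has nonnegative entries. Its objective is supermodular only when $S^{-1}$ has nonpositive entries off the diagonal, a stronger requirement once there are three goods.

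Suppose, however, that $S=A^\top A$ for a nonnegative matrix $A$, possibly with many rows. Such an $S$ is called *completely positive*. Regard each row of $A$ as a production activity, and let $z$ be the vector of activity levels. The firm then behaves as if it produced $x=A^\top z$ and solved

$$\text{Maximize}\quad t\cdot A^\top z-\tfrac12|z|^2 .$$

This problem is supermodular and has increasing differences. But with five or more goods there are positive definite matrices with positive entries that are not completely positive, and for them this device is unavailable. One might hope to rescue the argument with nonlinear coordinates, infinitely many activities, a lattice that is not distributive, or the extra freedom of the ordinal conditions.

We prove that none of these can succeed, and that the example is typical. Consider any smooth problem with a unique optimum, a fixed feasible set, and parameters ordered componentwise. If one rewriting, faithful near the optimum, satisfies the Milgrom–Shannon conditions for all the parameters together, then the substitution matrix is completely positive. No assumption is made about the lattice. In the other direction, if the matrix lies in the interior of the completely positive cone throughout a box of parameters, we construct a single such rewriting for the whole box. Apart from the boundary of the cone, this determines the reach of the method in these problems.

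Earlier work has enlarged the method. Quah (2007) weakens the order on constraint sets, Strulovici and Weber (2010) reparameterize the problem, and Che, Kim, and Kojima (2019) dispense with lattices. Closest to our question, Dziewulski and Quah (2024) characterize monotone responses to linear prices by a condition that is weaker than supermodularity in the given variables. Our results show that, from five goods on, no change of choice variables removes the gap between monotonicity and the lattice conditions. We know of no earlier obstruction that applies to all such changes.

Section 2 defines the rewritings and proves the necessary condition. Section 3 proves the converse. Section 4 treats the number of parameters, indivisibilities, and the LeChatelier principle. Section 5 finds the same cone in the covariation of equilibrium outcomes. Section 6 concludes, and an Appendix supplies a matrix decomposition.

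## 2. THE THEORY OF LATTICE FORMS

Vectors are ordered componentwise, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones. For symmetric matrices we write $\langle Q,S\rangle=\operatorname{tr}(QS)$ and $Q[v]=v^\top Qv$, and $\|Q\|$ is the operator norm.

A symmetric matrix is *completely positive* if it is a finite sum of matrices $aa^\top$ with $a\geq0$. A symmetric matrix $Q$ is *copositive* if $Q[v]\geq0$ for all $v\geq0$, and *strictly copositive* if the inequality is strict for all such $v\neq0$. The completely positive matrices form a closed convex cone whose dual is the copositive cone (Hall and Newman (1963)). It follows that $S$ is completely positive if and only if $\langle Q,S\rangle\geq0$ for every strictly copositive $Q$.

We call $S$ *strictly completely positive* if it lies in the interior of the cone. Equivalently, $\langle Q,S\rangle>0$ for every nonzero copositive $Q$. Such a matrix is positive definite.

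Let $T\subset\mathbb R^n$ be a compact box with nonempty interior, and consider

$$V(t)=\max_{x\in X}u(x,t),\qquad t\in T,$$

where $X$ is a compact metric space. No order on $X$ is given. The problem is *regular* if the following hold for parameters in an open neighborhood of $T$:

* $u$, $u_t$, and $u_{tt}$ are jointly continuous;
* the maximizer $x^*(t)$ is unique;
* the function $(\tau,t)\mapsto u(x^*(\tau),t)$ is infinitely differentiable.

The *substitution matrix* is

$$S(t)=V_{tt}(t)-u_{tt}(x^*(t),t)=\frac{\partial}{\partial\tau}u_t(x^*(\tau),t)\Big|_{\tau=t}.$$

It is symmetric and positive semidefinite (Samuelson (1947), Silberberg (1974)). Its $(i,j)$ entry measures how the response to parameter $j$ changes the marginal return to parameter $i$. In a *price problem*, where $u(x,t)=t\cdot x-k(x)$, it is the Jacobian of supply.

Let $Z$ be a lattice. A function $g(z,t)$ is *quasisupermodular* in $z$ if $g(z,t)\geq g(z\wedge z',t)$ implies $g(z\vee z',t)\geq g(z',t)$, and likewise with strict inequalities. It has the *single crossing property* if, for $z\geq z'$ and $t'\geq t$, $g(z,t)\geq g(z',t)$ implies $g(z,t')\geq g(z',t')$, and likewise with strict inequalities. We call the elements of $Z$ *plans*.

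A *lattice form* of the problem consists of a lattice $Z$, an objective $g:Z\times T\to\mathbb R$, a map $\xi:Z\to X$, and a function $c:Z\to[0,\infty)$ such that:

(L1) $g$ is quasisupermodular in $z$ and has the single crossing property in $(z;t)$;

(L2) $\sup_z g(z,t)=V(t)$ for every $t\in T$;

(L3) there is an $\eta>0$ such that, whenever $g(z,t)\geq V(t)-\eta$,

$$g(z,t')=u(\xi(z),t')-c(z)\quad\text{for all }t'\in T\text{ with }|t'-t|\leq\eta .$$

Condition (L3) is what we mean by faithfulness near the optimum. A nearly optimal plan carries out the action $\xi(z)$, perhaps with some waste $c(z)$. Other plans may be given any payoffs that help to secure (L1). Some such condition is indispensable, since otherwise a one-point lattice with $g=V$ would qualify.

The definition allows any lattice order on $X$, any change of variables, and any number of auxiliary variables. It also allows one to maximize out variables that do not interact with the parameters. Because (L1) is ordinal, it covers objectives that become supermodular, with increasing differences, after a parameter-dependent increasing transformation. The parameters and their order are held fixed, since they define the question being asked.

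There is a simple reason to expect complete positivity when $Z$ is finite and payoffs are linear in $t$. The value function is then piecewise linear. At a kink the optimal plans form a sublattice, so the jump $a$ in its gradient can be taken to be nonnegative, and the kink contributes a multiple of $aa^\top$ to the Hessian. A general lattice cannot be reduced to this case, because finitely many plans may generate an infinite sublattice.

We proceed instead by putting a ceiling on the plans. The loss from a ceiling is nearly increasing in $t$, and a strictly copositive matrix acts like a positive definite one on the gradients of increasing functions. This lets us borrow the logarithmic test function of Moser (1961) from the theory of elliptic equations. Below, $D^2$ denotes the Hessian in the sense of distributions and $\Delta$ its trace.

**LEMMA 1:** *Let $U\subset\mathbb R^n$ be an open box and $Z$ any lattice. Let $g:Z\times U\to\mathbb R$ satisfy* (L1), *with $V=\sup_z g$ finite. Fix $\eta,\delta>0$, and let $Y$ be the set of plans with $g(z,t)>V(t)-\eta$ for some $t\in U$. Suppose that the functions $g(z,\cdot)$, $z\in Y$, are twice continuously differentiable, have uniformly bounded gradients, and satisfy $\|g_{tt}\|\leq\delta$. Then for every strictly copositive $Q$ there is a constant $K$, depending only on $Q$, such that*

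$$\langle Q,D^2V\rangle\geq-K\delta\quad\text{on }U.$$

PROOF: For a sublattice $L$ that meets $Y$, define

$$W_L(t)=\sup_{z\in L\cap Y}g(z,t),\qquad O_L=\{t\in U:W_L(t)>V(t)-\eta\}.$$

These functions have a common Lipschitz constant, and $W_L+\delta|t|^2/2$ is convex. We have $W_Z=V$, so each $O_L$ is open and $O_Z=U$.

Call a symmetric matrix $Q$ *admissible* if there is a $K\geq 0$, depending only on $Q$, such that the hypotheses of the lemma imply

$$\langle Q,D^2W_L\rangle\geq-K\delta\quad\text{on }O_L,\text{ for every }L. \tag{1}$$

Positive semidefinite matrices are admissible, with $K=\operatorname{tr}Q$. Sums and positive multiples of admissible matrices are admissible. We shall prove the following.

*Claim. Suppose that $Q$ is admissible, $\|Q\|\leq1$, and $Q[v]\geq\kappa|v|^2$ for all $v\geq0$, where $\kappa>0$. Then $Q-\theta I$ is admissible for some $\theta>0$ that depends only on $n$ and $\kappa$.*

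The claim implies the lemma. Scale the given matrix so that $\|Q\|\leq1/2$. The matrices $Q+\lambda I$ with $0\leq\lambda\leq1/2$ have norm at most one and share a common $\kappa$. The one with $\lambda=1/2$ is positive semidefinite. Finitely many applications of the claim show that $Q+\lambda I$ is admissible for some $\lambda\leq0$, and hence that $Q$ is admissible.

We prove the claim in five steps. Throughout, $C$ denotes constants that depend only on $n$ and $\kappa$.

*Step 1: A ceiling.* Fix $L$ and write $W=W_L$. By (1),

$$\mu=\langle Q,D^2W\rangle+K\delta$$

is a nonnegative distribution on $O_L$, and so is a locally finite measure.

Fix a compact $E\subset O_L$. For $s\in E$ and $r>0$, let $B_j=s+(-jr,jr)^n$, and choose $\bar z\in L\cap Y$ with $g(\bar z,s)\geq W(s)-\delta r^2$. Take $r$ small enough that the closure of $B_5$ lies in $O_L$ and $g(\bar z,\cdot)>V-\eta$ there. By the Lipschitz bound, one threshold for $r$ works for all $s\in E$.

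Let $L'=\{z\in L:z\leq\bar z\}$, which is a sublattice. Put $W'=W_{L'}$ and $F=W-W'$. Since $B_5\subset O_{L'}$, we may apply (1) to $L'$, and obtain

$$F\geq0,\qquad F(s)\leq\delta r^2,\qquad \langle Q,D^2F\rangle\leq\mu\ \text{ on }B_5. \tag{2}$$

*Step 2: The loss is nearly increasing.* Let $z\geq z'$ be plans in $Y$, and put $d=g(z,\cdot)-g(z',\cdot)$. Then $\|d_{tt}\|\leq2\delta$. Let $t\in B_4$. If $d(t)\geq0$, single crossing gives $d(t+re_i)\geq0$. If $d(t)<0$, it gives $d(t-re_i)<0$. In either case Taylor's theorem yields

$$\partial_i d(t)\geq-\frac{|d(t)|}{r}-\delta r. \tag{3}$$

Now suppose that both $W$ and $W'$ are differentiable at $t\in B_4$. Choose $z_k\in L\cap Y$ and $z'_k\in L'\cap Y$ whose payoffs at $t$ exceed $V(t)-\eta$ and converge to $W(t)$ and $W'(t)$.

We may assume that $z_k\geq z'_k$. Indeed, if $g(z'_k,t)\geq g(z_k\wedge z'_k,t)$, quasisupermodularity lets us replace $z_k$ by $z_k\vee z'_k\in L$ without lowering its payoff. Otherwise we replace $z'_k$ by $z_k\wedge z'_k\in L'$, which raises its payoff. In both cases the new plan lies in $Y$.

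Since

$$W(t+h)\geq g(z_k,t)+g_t(z_k,t)\cdot h-\delta|h|^2/2,$$

every limit point of the bounded sequence $g_t(z_k,t)$ equals $\nabla W(t)$. Similarly $g_t(z'_k,t)\to\nabla W'(t)$. Passing to the limit in (3) gives

$$\partial_iF\geq-\frac{F+\delta r^2}{r}\quad\text{almost everywhere on }B_4. \tag{4}$$

*Step 3: The loss is bounded by $\mu$.* Set

$$m=r^{2-n}\mu(B_5)+\delta r^2,\qquad G=\log(1+F/m).$$

By (4), $\nabla G+\mathbf 1/r\geq0$ almost everywhere on $B_4$. Applying the hypothesis on $Q$ to this vector and expanding, we get

$$Q[\nabla G]\geq\frac\kappa4|\nabla G|^2-\frac C{r^2}. \tag{5}$$

Let $\zeta$ be smooth, supported in $B_4$, and equal to one on $B_3$, with $0\leq\zeta\leq1$ and $|\nabla\zeta|\leq C/r$. Test the last inequality of (2) against $\zeta^2/(F+m)$. This function is nonnegative, Lipschitz, and compactly supported, so mollification justifies its use. The result is

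$$\int\zeta^2Q[\nabla G]-2\int\zeta\,\nabla\zeta^\top Q\nabla G\;\leq\;\frac{\mu(B_5)}m\;\leq\; r^{n-2}.$$

With (5) and Young's inequality, this gives $\int\zeta^2|\nabla G|^2\leq Cr^{n-2}$. By the Cauchy–Schwarz inequality,

$$\int_{B_3}|\nabla G|\leq Cr^{n-1}. \tag{6}$$

The function $G(t)+\mathbf 1\cdot t/r$ is nondecreasing on $B_4$, and $G(s)\leq\log2$. Let $P=s+[0,2r]^n$. For $t\in P$ and $y\in s+[-r,0]^n$, we have $y\leq s$ and $t\leq y+3r\mathbf 1$. Therefore

$$G(y)\leq\log2+n,\qquad G(t)\leq G(y+3r\mathbf 1)+3n.$$

Integrating $\nabla G$ along the segments from $y$ to $y+3r\mathbf 1$ and using (6), we see that the average over $y$ of $G(y+3r\mathbf 1)-G(y)$ is at most $C$. Hence $G\leq C$ on $P$, so that

$$F\leq Cm\quad\text{on }P. \tag{7}$$

*Step 4: Above $s$, the ceiling is nearly optimal in $L'$.* Let $z\in L'\cap Y$, and put $d=g(\bar z,\cdot)-g(z,\cdot)$. Then $d(s)\geq-\delta r^2$. If $d(s)\geq0$, single crossing gives $d\geq0$ on $P$. Otherwise (3) gives $\partial_id(s)\geq-2\delta r$, and Taylor's theorem gives $d\geq-C\delta r^2$ on $P$. Thus $W'\leq g(\bar z,\cdot)+C\delta r^2$ on $P$. Together with (7), this shows that

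$$0\leq W-g(\bar z,\cdot)\leq Cm\quad\text{on }P. \tag{8}$$

*Step 5: Averaging.* Fix a smooth probability density $\phi$ supported in $(0,2)^n$, and let $\phi_r(t)=r^{-n}\phi(t/r)$. From (8) and $\|g_{tt}(\bar z,\cdot)\|\leq\delta$,

$$\int W(t)\,\Delta\phi_r(t-s)\,dt\;\leq\;\frac{Cm}{r^2}+n\delta\;\leq\; C\big(r^{-n}\mu(B_5)+\delta\big).$$

Multiply by a smooth function $\omega(s)\geq0$ supported in $E$, integrate over $s$, and let $r\to0$. The left side tends to $\int W\Delta\omega$. By Fubini's theorem, $\int\omega(s)r^{-n}\mu(B_5)\,ds$ tends to $10^n\int\omega\,d\mu$.

Since $E$ was arbitrary, $\Delta W\leq C_1(\mu+\delta)$ on $O_L$, where $C_1$ depends only on $n$ and $\kappa$. By the definition of $\mu$, this says

$$\langle Q-I/C_1,\,D^2W_L\rangle\geq-(K+1)\delta\quad\text{on }O_L.$$

As $L$ was arbitrary, the claim holds with $\theta=1/C_1$. *Q.E.D.*

**THEOREM 1 (Necessity):** *If a regular problem has a lattice form, on any lattice, then $S(t)$ is completely positive for every $t\in T$.*

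PROOF: Fix an interior point $t_0$ and a number $\delta>0$, and let $H=u_{tt}(x^*(t_0),t_0)$. Take a small open cube $U$ around $t_0$, with diameter less than the $\eta$ of (L3), and a small positive $\eta'\leq\eta$.

Suppose that $g(z,t)>V(t)-\eta'$ for some $t\in U$. Then $g(z,\cdot)=u(\xi(z),\cdot)-c(z)$ on $U$. Because $c\geq0$, we also have $u(\xi(z),t)>V(t)-\eta'$. By compactness and the uniqueness of the maximizer, all such actions $\xi(z)$ are as close as we wish to $x^*(t_0)$ when $U$ and $\eta'$ are small. We can therefore arrange that $\|g_{tt}(z,\cdot)-H\|\leq\delta$ on $U$ for all these plans. Their gradients are uniformly bounded.

Subtracting $\tfrac12H[t]$ from every payoff does not affect (L1). Lemma 1 then gives $\langle Q,V_{tt}(t_0)-H\rangle\geq-K\delta$ for each strictly copositive $Q$. Since $K$ does not depend on $\delta$, it follows that $\langle Q,S(t_0)\rangle\geq0$. So $S(t_0)$ is completely positive, and continuity extends the conclusion to the boundary of $T$. *Q.E.D.*

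When the parameters are prices, regularity is unnecessary.

**COROLLARY 1:** *Let $Z$ be any lattice and $x:Z\to\mathbb R^n$ bounded. Suppose that $t\cdot x(z)-k(z)$ satisfies* (L1) *on an open box and has a finite supremum $\pi(t)$. Then $\langle Q,D^2\pi\rangle\geq0$ for every copositive $Q$.*

PROOF: Lemma 1 applies with every $\delta>0$. Apply it to $Q+\varepsilon I$, and let first $\delta$ and then $\varepsilon$ tend to zero. *Q.E.D.*

## 3. CHARACTERIZING THE PROBLEMS THAT HAVE LATTICE FORMS

In the example of the Introduction, one factorization of $S$ supplied the new variables. In general $S$ varies with $t$, and a single lattice must accommodate all the factorizations. The next lemma, proved in the Appendix, provides a fixed list of activities.

**LEMMA 2:** *Let $S(t)$ be smooth and strictly completely positive on a neighborhood of a compact box $T'$. Then there are an $N\times n$ matrix $A$ with positive entries and a smooth family of positive definite $N\times N$ matrices $M(t)$ such that, on $T'$:*

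(i) $A^\top M(t)A=S(t)$;

(ii) *the off-diagonal entries of $M(t)$ all equal one negative constant;*

(iii) *$M(t)A$ has positive entries.*

**THEOREM 2 (Sufficiency):** *Suppose that the substitution matrix of a regular problem is strictly completely positive at every $t\in T$. Then the problem has a lattice form in which $Z$ is a box in some $\mathbb R^N$, and $g$ is smooth, is supermodular in $z$, and has increasing differences in $(z;t)$.*

PROOF: Apply Lemma 2 on a box slightly larger than $T$. By (i), $A$ has rank $n$. We shall make $At$ the optimal plan at $t$.

For $z$ near the set $AT$, define

$$\sigma(z)=(A^\top A)^{-1}A^\top z,\qquad \tau(z)=S(\sigma)^{-1}A^\top M(\sigma)z,$$

$$\xi(z)=x^*(\tau),\qquad c(z)=\tfrac12M(\sigma)[z-A\tau],$$

where $\sigma=\sigma(z)$ and $\tau=\tau(z)$. Elsewhere, define $\xi$ and $c\geq0$ arbitrarily.

Write $z=At+w$. By (i), $\tau-t=S(\sigma)^{-1}A^\top M(\sigma)w$. Thus $A(\tau-t)$ is the projection of $w$ on the range of $A$ in the inner product given by $M(\sigma)$, and

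$$M(\sigma)[w]=S(\sigma)[\tau-t]+2c(z). \tag{9}$$

The smooth function $V(t)-u(x^*(\tau),t)$ is nonnegative and vanishes when $\tau=t$. There its Hessian in $t$ is $S(t)$. It therefore equals $\tfrac12S(t)[\tau-t]+O(|\tau-t|^3)$. Both $\sigma-t$ and $\tau-t$ are $O(|w|)$, so (9) gives

$$u(\xi(z),t)-c(z)=V(t)-\tfrac12M(t)[w]-R(w,t), \tag{10}$$

where $R$ is smooth for small $w$ and $R=O(|w|^3)$.

We now extend the right side of (10) to all $w$. Let $\chi$ be smooth, equal to one for $|w|\leq1$ and to zero for $|w|\geq2$. For small $\rho>0$, put $R^\rho(w,t)=\chi(w/\rho)R(w,t)$. Since $R$ vanishes to third order at $w=0$ for every $t$, the derivatives $R^\rho_{ww}$ and $R^\rho_{wt}$ are uniformly $O(\rho)$, and $|R^\rho|\leq O(\rho)|w|^2$.

Choose $b,\ell>0$ such that, on $T$, every entry of $M(t)A$ is at least $2b$ and $|\partial M_{ee}/\partial t_i|\leq\ell$. Let $\psi\geq0$ be a smooth convex function on $\mathbb R$ that vanishes near zero and satisfies

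$$\psi''(y)\min_{e,i}A_{ei}\geq\ell|y|\quad\text{for }|y|\geq b/\ell.$$

Let $Z$ be a compact box containing $AT$ in its interior. With $w=z-At$, define

$$g(z,t)=V(t)-\tfrac12M(t)[w]-R^\rho(w,t)-\sum_e\psi(w_e).$$

For $e\neq f$,

$$\frac{\partial^2g}{\partial z_e\partial z_f}=-M_{ef}+O(\rho).$$

Because the off-diagonal entries of $M$ are constant,

$$\frac{\partial^2g}{\partial z_e\partial t_i}=(MA)_{ei}+\psi''(w_e)A_{ei}-\frac{\partial M_{ee}}{\partial t_i}w_e+O(\rho)\;\geq\; b+O(\rho).$$

Both expressions are positive when $\rho$ is small. Hence $g$ is supermodular in $z$ and has increasing differences (Topkis (1978)), which implies (L1).

For small $\rho$ there is also an $\alpha>0$ with $V(t)-g(z,t)\geq\alpha|z-At|^2$, while $g(At,t)=V(t)$. This gives (L2).

Finally, suppose that $g(z,t)\geq V(t)-\eta$ and $|t'-t|\leq\eta$. Then $|z-At'|\leq\sqrt{\eta/\alpha}+\|A\|\eta$. For small $\eta$, the cutoff equals one and the terms $\psi$ vanish at $(z,t')$. So (10) gives (L3). *Q.E.D.*

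The freedom to alter payoffs away from the optimum is needed only to cover all of $T$ at once. If $t$ is confined to a small box around $t_0$ and $z$ to a suitable small box around $At_0$, the construction satisfies $g(z,t)=u(\xi(z),t)-c(z)$ identically.

The two theorems differ only on the boundary of the cone, and an arbitrarily small perturbation removes the difference. Let $J=I+\mathbf 1\mathbf 1^\top$. The *$\varepsilon$-perturbation* of a problem adds a separate decision $y$, chosen from a compact box containing $T$ in its interior, with payoff $\varepsilon(y^\top Jt-\tfrac12J[y])$.

**THEOREM 3 (Characterization):** *A regular problem has a completely positive substitution matrix at every $t\in T$ if and only if its $\varepsilon$-perturbation has a lattice form for every $\varepsilon>0$.*

PROOF: The perturbed problem is regular, with substitution matrix $S(t)+\varepsilon J$.

The matrix $J$ is strictly completely positive. To see this, let $Q$ be copositive, so that $\langle Q,J\rangle=\operatorname{tr}Q+Q[\mathbf 1]$ is a sum of two nonnegative terms. If both vanish, then $Q$ has a zero diagonal, hence nonnegative entries, and these entries sum to zero. So $Q=0$.

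If $S(t)$ is completely positive, $S(t)+\varepsilon J$ is therefore strictly so, and Theorem 2 applies. For the converse, apply Theorem 1 and let $\varepsilon\to0$. *Q.E.D.*

In a given formulation the ordinal conditions are weaker than supermodularity and increasing differences. Once rewriting is allowed, they reach the same regular problems, up to these perturbations.

## 4. APPLICATIONS

*Four Parameters and Five*

A completely positive matrix is positive semidefinite and has nonnegative entries. The first property is the classical restriction from optimization, and the second is the familiar conclusion of the lattice theory. For $n\leq4$, every symmetric matrix with both properties is completely positive (Maxfield and Minc (1962)).

For $n=5$ there are further restrictions. With indices read modulo five, every completely positive matrix satisfies Horn's inequality (Hall and Newman (1963)):

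$$\sum_iS_{ii}+2\sum_iS_{i,i+2}\;\geq\;2\sum_iS_{i,i+1}. \tag{11}$$

For $S=vv^\top$, the difference between the two sides is

$$(v_1-v_2+v_3-v_4+v_5)^2+4v_2v_5+4v_1(v_4-v_5).$$

This is nonnegative for $v\geq0$, since we may rotate the indices to make $v_5$ the smallest component.

**THEOREM 4:** (i) *If $n\leq4$, every regular problem whose substitution matrix is positive definite with positive entries throughout $T$ has a lattice form.* (ii) *If $n\geq5$, there is a price problem with a strictly convex quadratic cost in which every supply is strictly increasing in every price, but which has no lattice form on any box of prices with nonempty interior.*

PROOF: In case (i), the theorem of Maxfield and Minc places $S(t)$ in the interior of the cone, so Theorem 2 applies.

For (ii), let $n=5$ and take the cost $\tfrac12x^\top S^{-1}x$ on a large box of outputs, where

$$S_{ii}=1,\qquad S_{i,i\pm1}=0.6,\qquad S_{i,i\pm2}=0.05. \tag{12}$$

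The eigenvalues of $S$ are $1+1.2\cos(2\pi j/5)+0.1\cos(4\pi j/5)$, and the least of them exceeds $0.05$. Supply is $St$. The left side of (11) is $5.5$ and the right side is $6$, so Theorem 1 rules out a lattice form.

For $n>5$, append an identity block to $S$ and add a small positive multiple of $\mathbf 1\mathbf 1^\top$. The first five rows and columns still violate (11). *Q.E.D.*

If any one of the five prices in (12) is held fixed, part (i) supplies a lattice form for the other four. What is impossible is one lattice that serves for all five. Inequality (11) thus shows that conditions stated purely in terms of order restrict the magnitudes of responses, beyond their signs and the classical restrictions.

*Indivisibilities*

One attraction of lattice arguments is that they survive indivisibilities. We can ask when the conclusion itself does. A *finite technology* is a finite list of output vectors, each with a cost. Call it *monotone on $T$* if its supply is nondecreasing on the set of interior prices at which supply is unique.

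**THEOREM 5:** *Let $\pi$ be convex and smooth on a neighborhood of $T$. Then $\pi$ is a uniform limit on $T$ of profit functions of finite technologies that are monotone on $T$ if and only if $\pi_{tt}(t)$ is completely positive for every $t\in T$.*

PROOF: We use the description of complements by facets in Baldwin and Klemperer (2019). The regions on which a finite technology has constant supply are separated by facets, and the jump $a$ in supply across a facet is normal to it. The technology is monotone on $T$ exactly when $a\geq0$ or $a\leq0$ at each facet meeting the interior of $T$. For if $a_i>0>a_j$, raising $t_i$ across the facet lowers the supply of good $j$. If no jump has mixed signs, supply rises at each facet crossed by an increasing segment.

The distributional Hessian of the profit function is the sum over facets of $aa^\top/|a|$ times surface measure. For a monotone technology, its pairing with any copositive $Q$ is therefore nonnegative. This property passes to uniform limits, which proves necessity.

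For sufficiency, we may add $\tfrac\varepsilon2J[t]$ to $\pi$ and so assume that $\pi$ is strongly convex with a strictly completely positive Hessian. Let $X$ be a box slightly larger than $T$, and put

$$u(x,t)=\pi(x)+\nabla\pi(x)\cdot(t-x).$$

This is a regular problem with value $\pi$ and substitution matrix $\pi_{tt}$. Take the lattice form given by Theorem 2, and restrict $Z$ to a fine finite product grid. The value $\hat\pi$ on the grid converges uniformly to $\pi$ as the mesh shrinks.

Form a technology from the grid plans that are optimal on the grid at some price in $T$, giving each its affine payoff $u(\xi(z),t)-c(z)$. For a fine grid, the profit function of this technology is $\hat\pi$ on $T$. To check this, let $z$ be optimal on the grid at $t'$. If $|t-t'|\leq\eta$, its affine payoff at $t$ equals $g(z,t)$ by (L3). If $|t-t'|>\eta$, then $\xi(z)$, which is close to $t'$, is at least $\eta/2$ from $t$. Strong convexity puts its affine payoff a fixed amount below $\pi(t)$, and hence below $\hat\pi(t)$.

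Now take a point in the relative interior of a facet and in the interior of $T$. Let $z$ and $z'$ be optimal grid plans there that produce the two adjacent output vectors. The plan $z\vee z'$ is also optimal, so its output lies on the segment between those two. By increasing differences, its output is at least as large as each of them. The two vectors are therefore comparable, and the technology is monotone. *Q.E.D.*

For the firm in (12), every finite technology whose profits are sufficiently close to the true ones must somewhere reduce an output when a price rises.

*The LeChatelier Principle*

Long-run responses to prices exceed short-run responses by a positive semidefinite matrix (Samuelson (1947)). Milgrom and Roberts (1996) give an order-theoretic version of the principle. Theorem 1 sharpens the comparison in smooth problems.

**COROLLARY 2:** *Let $f(y,z,t)$ satisfy* (L1) *on a product of two lattices, and suppose that the short-run maximum $v(y,t)=\max_zf(y,z,t)$ is attained. If maximizing $v$ over $y$ is a regular problem with value $V$, then $V_{tt}(t)-v_{tt}(y^*(t),t)$ is completely positive.*

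PROOF: By Theorem 1, it suffices to show that $v$ satisfies (L1). Let $t'\geq t$. Let $z$ be optimal for $(y,t)$ and $z'$ for $(y',t')$. If $v(y,t)\geq v(y\wedge y',t)$, then $f(y,z,t)\geq f(y\wedge y',z\wedge z',t)$. Quasisupermodularity followed by single crossing gives

$$v(y\vee y',t')\geq f(y\vee y',z\vee z',t')\geq f(y',z',t')=v(y',t').$$

A strict premise gives a strict conclusion in the same way. The case $t'=t$ is quasisupermodularity of $v$, and the case $y\geq y'$ is single crossing. *Q.E.D.*

When $t$ is a vector of prices, this matrix is the difference between the long-run and short-run supply Jacobians.

## 5. EQUILIBRIUM AND COVARIATION

The extremal equilibria of a game with strategic complementarities are nondecreasing in parameters that satisfy single crossing (Milgrom and Shannon (1994, Theorem 13)). That paper ends by observing that outcomes which increase with independent shocks are *associated*: any two increasing functions of them have nonnegative covariance (Esary, Proschan, and Walkup (1967)).

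Kahn (2022) and Gladkov (2023) show, using three binary variables, that association is not the only implication. For normal distributions we can identify the implications exactly. The argument is the usual proof of association, applied to the whole covariance matrix at once.

**THEOREM 6:** (i) *If a square-integrable random vector is a nondecreasing function of finitely many independent real random variables, then its covariance matrix is completely positive.* (ii) *A normal distribution is the law of such a vector, or a weak limit of such laws, if and only if its covariance matrix is completely positive.*

PROOF: Write the vector as $f(\theta_1,\dots,\theta_m)$, and let $f_k(\theta_1,\dots,\theta_k)$ be obtained by integrating out the later shocks. Let $\theta'_k$ be an independent copy of $\theta_k$, and put

$$d_k=f_k(\theta_1,\dots,\theta_{k-1},\theta_k)-f_k(\theta_1,\dots,\theta_{k-1},\theta'_k).$$

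Orthogonality of martingale increments gives

$$\operatorname{Cov}(f)=\tfrac12\sum_kE[d_kd_k^\top].$$

Since $f_k$ is nondecreasing in its last argument, almost surely $d_k\geq0$ or $d_k\leq0$. The completely positive cone is closed and convex, so (i) follows.

For (ii), suppose that such laws converge weakly to a normal law. Truncate each coordinate to $[-R,R]$. Truncation is bounded, continuous, and nondecreasing, so by (i) the truncated normal vector has a completely positive covariance. Let $R\to\infty$. Conversely, if the covariance is $A^\top A$ with $A\geq0$, take the mean plus $A^\top\theta$, where $\theta$ is standard normal. *Q.E.D.*

Pitt (1982) proved that a normal vector is associated whenever its covariances are nonnegative. It is known that, for five or more variables, such a vector need not be a nonnegative *linear* image of independent normal variables; see Pagès (2012). Theorem 6 excludes nonlinear responses, other shock distributions, and limits as well.

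In particular, the normal law with covariance (12) is associated. Yet no model with monotone responses to independent shocks can produce it or approximate it arbitrarily closely, whether those responses come from optimization or from equilibrium. Applied to covariances, (11) is a test of such models that requires no data on the shocks.

## 6. CONCLUDING REMARKS

For regular problems, the search for a lattice formulation can be replaced, up to boundary cases, by a question about one matrix. The question is easy for four or fewer parameters. In general it is not, since membership in the completely positive cone is NP-hard (Dickinson and Gijben (2014)).

Several matters remain open. When the substitution matrix touches the boundary of the cone, we obtain a lattice form only after perturbing the problem. We have not characterized the problems with a lattice form that is faithful for every plan throughout a large box of parameters. Nor have we treated parameters that move binding constraints. Finally, the construction in Theorem 2 uses the solution of the problem. It proves that a lattice formulation exists, but finding one from the primitives still calls for the analyst's ingenuity.

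## APPENDIX: A FIXED LIST OF ACTIVITIES

PROOF OF LEMMA 2: An interior point of the completely positive cone lies in the interior of a simplex whose vertices belong to the cone. Write each vertex as a sum of matrices $aa^\top$ with $a\geq0$, and perturb these vectors slightly to make their entries positive. The perturbed simplex still contains the point in its interior.

By compactness, there is thus one finite list of positive vectors $a_1,\dots,a_N$ such that $S(t)$ is interior to the cone generated by the $a_ea_e^\top$ for every $t$ near $T'$. Let $A$ have these vectors as its rows, and let

$$\Gamma(\gamma)=\sum_e\gamma_ea_ea_e^\top=A^\top\operatorname{diag}(\gamma)A.$$

The range of $\Gamma$ has nonempty interior, so $\Gamma$ maps onto the symmetric matrices.

At each $t$, the equation $\Gamma(\gamma)=S(t)$ has a solution with all $\gamma_e>0$, because $S(t)$ remains in the generated cone when a small multiple of $\Gamma(\mathbf 1)$ is subtracted. A linear right inverse of $\Gamma$ extends this solution to a smooth positive solution at nearby parameters. A partition of unity then gives a smooth positive solution $\gamma(t)$ on a neighborhood of $T'$.

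Choose $\beta$ with $\Gamma(\beta)=A^\top\mathbf 1\mathbf 1^\top A$, and set

$$M(t)=\operatorname{diag}(\gamma(t)+\varepsilon\beta)-\varepsilon\mathbf 1\mathbf 1^\top.$$

Properties (i) and (ii) hold for every $\varepsilon>0$. At $\varepsilon=0$, the matrix $M(t)$ is positive definite and $M(t)A$ has positive entries. By compactness, both properties persist on $T'$ for small $\varepsilon>0$. *Q.E.D.*
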